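# CERTIFICATE GEOMETRY CONTROLS FINITE-SAMPLE QUERY COST FOR OPEN-ENDED LLM ANSWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation-conditioned certificate states whether a language model prefers the same answer in each of $H$ prompt groups. For binary answers, Anonymous (2027) proves that a blocker–witness allocator has stopping time asymptotic, in probability, to $T^\star\log(1/\delta)$, where $T^\star$ is the characteristic time. We extend this result to every countable answer space and every claim about the groups' most probable answers, and we replace the limit by a finite-sample bound. With $b=\log(1/\delta)$, one policy has error probability at most $\delta$ and expected cost at most
$$T^\star\Big(\sqrt b+C\sqrt{\omega\log(HbT^\star)}\Big)^2 .$$
Here $C$ is universal, $\omega=1$ for robust certificates, and $\omega=H$ in general. The bound has the exact leading constant, contains no alphabet size, and permits ties. The remainder is optimal up to the constant $C$, for both robustness and heterogeneity, once the answer space is polynomially large in $Hb$. The two-witness geometry turns out to be special to binary answers: in general, heterogeneity can require evidence from every group.

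## 1 INTRODUCTION

The answer a language model gives can change with the presentation of the question (Sclar et al., 2024). When answers are numbers, names, or short strings, an evaluator often summarizes repeated generations by their most frequent value (Wang et al., 2023). It is then natural to ask whether this modal answer is the same under every presentation.

Anonymous (2027) studies the binary case, in which group $h$ answers positively with probability $p_h$. Put $d_h=\mathrm{kl}(p_h,1/2)$. That paper's ActiveOrbit allocator satisfies
$$\frac{\tau}{\log(H/\delta)}\xrightarrow{p}T^\star=\begin{cases}\sum_h d_h^{-1},&\text{if all groups agree},\\ (d_+^\star)^{-1}+(d_-^\star)^{-1},&\text{otherwise},\end{cases}\tag{1}$$
where $d_\pm^\star$ is the largest $d_h$ on each side of $1/2$. The result fixes the instance and sends $\delta$ to zero. It excludes boundary groups and tied witnesses, and it does not bound expected cost. Richer outputs and richer logical claims are left open.

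Enlarging the answer space raises a real difficulty. With $K$ answers, standard categorical stopping thresholds charge for $K-1$ parameters per group, and they are vacuous when $K$ is infinite. We therefore ask: *does the characteristic time still control query cost when the answer space is unbounded and the confidence level is finite?*

It does, and the price of not knowing the relevant answers is logarithmic in $T^\star$. Our contributions are:

- We **evaluate the characteristic time for every claim about modal answers** as a covering linear program. Heterogeneity can need $\min\{H,K\}$ witnesses (Propositions 1 and 2).
- We **prove an anytime-valid likelihood-ratio stopping rule whose threshold does not depend on the answer space** (Theorem 1).
- We **obtain the exact leading constant with a finite-sample remainder**, bounding both expected cost and the probability of an unresolved item (Theorem 2). The binary case gives the limit (1) in $L^1$ for our policy, without the conditions on ties and boundary groups.
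- We **prove that the remainder is optimal for large answer spaces**, including its logarithm and its different dependence on $H$ in the two regimes (Theorem 3).

## 2 CERTIFICATION WITH OPEN-ENDED ANSWERS

### 2.1 Response Model and Certificate Regions

Let $H\ge2$, and let $\mathcal Y$ be a finite or countable set of at least two parsed answers. An *instance* is a tuple $P=(P_1,\dots,P_H)$ of distributions on $\mathcal Y$. Given the past, a query to group $h$ returns a draw from $P_h$. We may therefore represent the groups by independent i.i.d. streams.

A *mode* is an answer of maximal probability. A *mode vector* of $P$ is any $z\in\mathcal Y^H$ such that each $z_h$ is a mode of $P_h$. A *claim* is a nonconstant function $f$ on $\mathcal Y^H$, whose values are called labels. The instance *has label $a$* if $f(z)=a$ for all its mode vectors. A label is *rigid* if exactly one vector has that label.

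The **agreement claim** sets $f(y,\dots,y)=y$ and gives every nonconstant vector the label $\pm$. An instance is *robust*, with the rigid label $y$, when $y$ is the unique mode of every group. It is *heterogeneous*, with label $\pm$, when the groups have no common mode. For binary answers these are exactly the three regions of Anonymous (2027). Other claims include "most groups prefer the reference answer" and "the groups prefer at most three distinct answers."

### 2.2 Sequential Certification

A policy queries groups adaptively, possibly with randomization. It stops after $\tau$ queries and declares a label. It is *$\delta$-correct* if, on every instance, the probability of declaring a label that the instance does not have is at most $\delta$.

Throughout, $\delta\le1/10$, $b=\log(1/\delta)$, and $N_h$ counts queries to group $h$. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences.

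## 3 REFUTATION COSTS DETERMINE QUERY GEOMETRY

For an instance with label $a$, define the usual information rate (Garivier & Kaufmann, 2016):
$$\Gamma^\star=\max_{w\in\Delta_H}\ \inf_{Q\text{ without label }a}\ \sum_h w_h\mathrm{KL}(P_h\|Q_h),\qquad T^\star=1/\Gamma^\star .$$
The rate at which a distribution $p$ refutes the answer $y$ is
$$D(p,y)=\inf\{\mathrm{KL}(p\|q): y\text{ is a mode of }q\}.$$
Write $D_h(y)=D(P_h,y)$.

**Proposition 1 (Certificate geometry).** *Let $\beta>0$ solve $\beta-p_y=\sum_{x\ne y}(p_x-\beta)_+$. Then*
$$D(p,y)=p_y\log\frac{p_y}{\beta}+\sum_{x:\,p_x>\beta}p_x\log\frac{p_x}{\beta}.\tag{2}$$
*Every instance with label $a$ satisfies $1<T^\star<\infty$ and*
$$T^\star=\min\Big\{\sum_h n_h:\ n\ge0,\ \ \sum_h n_hD_h(z_h)\ge1\text{ whenever }f(z)\ne a\Big\}.\tag{3}$$
*If $a$ is rigid, then $T^\star=\sum_h g_h^{-1}$, where $g_h$ is the value of $D_h$ at a second most probable answer. Every $\delta$-correct policy has $\mathbb E\tau\ge T^\star(b-1)$.*

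The proof is in Appendix A.1. For binary answers, $D_h$ equals $d_h$ at the minority answer and zero at a mode. Thus (3) recovers both constants in (1). For a general binary claim, (3) is a weighted form of fractional certificate complexity (Tal, 2013).

## 4 HETEROGENEITY NEED NOT BE SPARSE

For heterogeneity, the constraints in (3) are $\sum_h n_hD_h(y)\ge1$ for every answer $y$. Each candidate common answer must be refuted, and different candidates may need different groups.

**Proposition 2 (Number of witnesses).** *Let $r=\min\{H,|\mathcal Y|\}$. Every heterogeneous instance has an optimal allocation supported on at most $r$ groups. Restricting the support to $r-1$ groups can reduce the information rate by an arbitrarily large factor, even when all modes are unique.*

Appendix A.3 gives the construction. With three answers and three groups, the best pair of witnesses already has no constant-factor guarantee.

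## 5 MODECOVER: TRACKING AN OPTIMISTIC COVER

### 5.1 Anytime-Valid Certification

Let $\widehat P_h$ be the empirical distribution of group $h$, and put $\widehat D_h(y)=D(\widehat P_h,y)$. Define the evidence against $y$ by
$$Z_h(y)=\Big(\sqrt{N_h\widehat D_h(y)}-6\sqrt{\log(H(N_h+1))}\Big)_+^2,$$
with $Z_h=0$ for an unqueried group. After each query, stop and declare $a$ if
$$\min_{z:\,f(z)\ne a}\ \sum_h Z_h(z_h)\ge b+\log4.\tag{4}$$
An empirical mode vector has zero evidence against it, so at most one label qualifies.

**Theorem 1 (Anytime correctness for every answer space).** *For every claim and every predictable allocation rule, stopping by (4) is $\delta$-correct.*

The proof (Appendix A.4) approximates the empirical likelihood ratio by a bet on only a few answers. Using $m$ answers loses a fraction $O(1/m)$ of the evidence and costs $O(m\log(N_h+1))$ in a mixture. Balancing these terms removes the alphabet size.

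### 5.2 Allocation Rule

MODECOVER first queries each group once and sets cumulative weights $W_h=0$. At the start of each later step, let $t$ be the number of queries made so far, and let $\widehat y_h$ be an empirical mode of group $h$. Set
$$\rho_h=64\sqrt{\frac{\log t}{N_h}},\qquad \gamma=\max_{a}\max_{w\in\Delta_H}\ \min_{z:\,f(z)\ne a}\sum_h w_h\Big(\sqrt{\widehat D_h(z_h)}+\rho_h\Big)^2 .\tag{5}$$
Each $\widehat D_h$ takes finitely many values, so these extrema are attained. Call group $h$ *settled* if $\widehat D_h(y)>\rho_h^2$ for all $y\ne\widehat y_h$. Take the first applicable step, breaking ties by any fixed rule.

1. **Blocker step.** If all groups are settled and $f(\widehat y)$ is rigid, query a group minimizing $\min_{y\ne\widehat y_h}Z_h(y)$.
2. **Exploration step.** If $\max_h\rho_h>\sqrt\gamma/4$, query a least-sampled group. Also query one unsettled group, if there is one.
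3. **Tracking step.** Take a maximizer $w$ in (5) and replace $W$ by $W+w$. Query once each group with $N_h<W_h$.

The blocker step follows ActiveOrbit. The tracking step is a version of optimistic Track-and-Stop (Degenne et al., 2019), with confidence intervals for $\sqrt{D_h}$. The allocation does not depend on $\delta$.

### 5.3 Finite-Sample Query Cost

**Theorem 2 (Exact leading constant with a uniform remainder).** *There is a universal $C$ with the following property. Fix any $H\ge2$, answer space, claim, $\delta\le1/10$, and instance that has a label. Let $\omega=1$ if the label is rigid and $\omega=H$ otherwise, and put*
$$M_0=T^\star\Big(\sqrt b+C\sqrt{\omega\log(HbT^\star)}\Big)^2 .$$
*Then MODECOVER satisfies*
$$\mathbb E\tau\le M_0+2,\qquad \Pr(\tau>M)\le M^{-2}\quad\text{for every integer }M\ge M_0.$$
*In particular, $\tau/(T^\star b)\to1$ in $L^1$ along every sequence of problems with $\omega\log(HbT^\star)=o(b)$.*

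The instance enters only through $T^\star$ and the rigidity of its label. The groups, answer space, and claim may all vary with $\delta$. The tail bound controls the probability that an item is unresolved at budget $M$.

The proof is in Appendix A.5. Its main ingredient is the dimension-free inequality
$$\big|\sqrt{D(p,y)}-\sqrt{D(p',y)}\big|\le9\sup_x\big|\sqrt{p_x}-\sqrt{p'_x}\big|.\tag{6}$$
The right side is a supremum rather than a sum. All refutation rates can therefore be estimated well before the distribution is learned in total variation.

## 6 IS THE REMAINDER NECESSARY?

**Theorem 3 (Matching lower bounds in both regimes).** *There are universal $c,C_0>0$ such that the following holds. Let $H\ge3$, $\delta\le1/10$, and let $K$ be an integer with $(Hb)^{C_0}\le K\le|\mathcal Y|$. Every $\delta$-correct policy for the agreement claim has*

- *a robust instance, with $T^\star=\Theta(HK)$, on which*
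$$\mathbb E\tau\ge T^\star\Big(\sqrt b+c\sqrt{\log(HbT^\star)}\Big)^2;$$
- *a heterogeneous instance, with $T^\star=\Theta(K)$, on which*
$$\mathbb E\tau\ge T^\star\Big(\sqrt b+c\sqrt{H\log(HbT^\star)}\Big)^2 .$$

Appendix A.6 contains the proof. In this range, Theorems 2 and 3 determine the worst-case excess cost:
$$\frac{\mathbb E\tau}{T^\star}-b=\Theta\Big(\sqrt{\omega b\log T^\star}+\omega\log T^\star\Big).$$
The distinction between the two regimes thus persists in the remainder. A robust certificate already pays for every group in $T^\star$. A heterogeneous certificate must also search among groups that an oracle would ignore.

## 7 RELATED WORK AND POSITIONING

**Binary certificates.** The dense and sparse allocations behind (1) appear in lowest-mean testing (Kaufmann et al., 2018) and one-dimensional convex-hull membership (Qiao & Tewari, 2025). Both works give asymptotically optimal sampling rules. Anonymous (2027) applies this geometry to LLM evaluation.

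**General pure exploration.** First-order optimality is well established (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019), and Degenne & Serré (2026) study optimal rates for general testing and identification. Our contribution lies in the uniform remainder and its optimality. The finite-confidence analyses of Degenne et al. (2019) and Poiani et al. (2025) concern one-parameter families. For finding one arm above a threshold, Li & Cheung (2026) evaluate the latter bound as having an additive term of order $H^2(T^\star)^2$. Their own bound is within polylogarithmic factors of an instance-wise lower bound, but multiplies the leading term by $\log H$. Theorem 2 keeps the leading constant with a remainder nearly linear in $T^\star$. Their bound can be smaller when witnesses are abundant.

**Mode certification.** Sequential inference on the mode of a single distribution is studied by Shah et al. (2020) and Jain et al. (2022). Cordero-Encinar & Duncan (2025) and Ota et al. (2026) study it for LLM self-consistency. For one distribution, the leading constant involves only the two most probable answers. Heterogeneity also requires the exact rates of refuting unlikely answers, and (2) can involve arbitrarily many competitors.

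**Borrowed tools.** Formula (2) is an order-restricted multinomial projection (Robertson et al., 1988). Its betting form is an instance of e-value duality (Grünwald et al., 2024). Products of mixture martingales follow Kaufmann & Koolen (2021), and mixing over dual variables follows Agrawal et al. (2021). We combine them with Maurey's sampling argument (Pisier, 1981) to avoid the $(K-1)\log n$ term of general categorical thresholds (Jonsson et al., 2020). The lower bounds use sparse mixtures (Ingster & Suslina, 2003), paired perturbations (Paninski, 2008), and the least-sampled-arm argument of Auer et al. (2002).

## 8 DISCUSSION AND CONCLUSION

For every claim about modal answers, a covering program gives the leading query cost and also controls the finite-sample excess. For large answer spaces, the worst-case order of that excess is now known for both robustness and heterogeneity.

Three limits remain. We prove the logarithm necessary only for large answer spaces, and smaller remainders may hold for binary answers or particular instances. The optimization in (5) reduces to polynomially many small linear programs for the agreement claim, but we give no running-time bound for arbitrary claims. Finally, the constants are not tuned and we report no experiments, so we claim no advantage over ActiveOrbit at small practical budgets.

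## REFERENCES

S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

Anonymous. Certificate semantics determines query geometry in LLM evaluation. Under review at *ICLR*, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Cordero-Encinar and A. B. Duncan. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. arXiv:2510.17472, 2025.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

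P. Grünwald, R. de Heide, and W. M. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 2024.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. A. Jain et al. PAC mode estimation using PPR martingale confidence sequences. *AISTATS*, 2022.

A. Jonsson et al. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.

E. Kaufmann, W. M. Koolen, and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*, 2018.

Z. Li and W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

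H. Ota, N. Iwase, Y. Ichihara, J. Komiyama, and M. Imaizumi. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. Poiani, M. Bernasconi, and A. Celli. Non-asymptotic analysis of (sticky) Track-and-Stop. Preprint, 2025.

G. Qiao and A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. *TMLR*, 2025.

T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

M. Sclar, Y. Choi, Y. Tsvetkov, and A. Suhr. Quantifying language models' sensitivity to spurious features in prompt design. *ICLR*, 2024.

D. Shah, T. Choudhury, N. Karamchandani, and A. Gopalan. Sequential mode estimation with oracle queries. *AAAI*, 2020.

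A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## A THEORY PROOFS AND SCOPE

Besides the Chernoff and Bernstein inequalities, we use two standard facts.

*Ville's inequality.* A nonnegative supermartingale with initial value at most one reaches $1/\delta$ with probability at most $\delta$.

*Change of measure* (Kaufmann et al., 2016, Lemma 1). If a policy stops almost surely under $P$ and $E$ is the event that it declares a given label, then
$$\sum_h\mathbb E_P[N_h]\,\mathrm{KL}(P_h\|Q_h)\ge\mathrm{kl}\big(\Pr\nolimits_P(E),\Pr\nolimits_Q(E)\big).$$
This follows from the chain rule and data processing at finite horizons, so mutual absolute continuity is not needed. We also use $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))\ge b-1$.

### A.1 Proof of Proposition 1

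**The closest distribution.** The function $\beta\mapsto\beta-p_y-\sum_{x\ne y}(p_x-\beta)_+$ is continuous and strictly increasing. It equals $-1$ at zero and tends to infinity, so it has a unique positive root. This root satisfies $\beta\ge p_y$ and $p_x\le2\beta$ for all $x$. Setting $q_y=\beta$ and $q_x=\min\{p_x,\beta\}$ for $x\ne y$ defines a distribution with mode $y$.

A *bet against $y$* is a vector $\lambda\ge0$ on $\mathcal Y\setminus\{y\}$ with stake $s=\sum_x\lambda_x\le1$. Its payoff is
$$e_\lambda(x)=1+\lambda_x\quad(x\ne y),\qquad e_\lambda(y)=1-s.$$
If $y$ is a mode of $q'$, then $\mathbb E_{q'}e_\lambda\le1$. Jensen's inequality then gives $\mathbb E_p\log e_\lambda\le\mathrm{KL}(p\|q')$.

The *optimal bet* $\lambda_x=(p_x/\beta-1)_+$ has finite support and stake $s=1-p_y/\beta$. It satisfies $p_x=q_xe_\lambda(x)$, so $\mathbb E_p\log e_\lambda=\mathrm{KL}(p\|q)$. Hence $q$ attains $D(p,y)$, which proves (2).

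For this bet, with $0\log0=0$,
$$\log2\ge D(p,y)\ge\beta\big[(1-s)\log(1-s)+s\big]\ge\beta s^2/2.\tag{7}$$
The first inequality uses $e_\lambda\le2$, and the second uses $(1+u)\log(1+u)\ge u$.

**The program.** An instance lacks label $a$ exactly when it has a mode vector $z$ with $f(z)\ne a$. Therefore
$$\Gamma^\star=\max_w\inf_{z:\,f(z)\ne a}\sum_hw_hD_h(z_h),$$
and rescaling gives (3).

Suppose a group has a non-mode. Let $u$ be its largest mass and $v<u$ its largest non-modal mass. Staking $(u-v)/(u+v)$ on one mode shows that every non-mode $y$ has
$$D_h(y)\ge u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}>0.$$
When the mode is unique, (2) gives equality at a runner-up. Every $z$ with $f(z)\ne a$ has a non-modal coordinate, so $0<\Gamma^\star\le\log2$. For a rigid label all modes are unique, and the constraints reduce to $n_hg_h\ge1$.

**The lower bound.** If $\mathbb E\tau<\infty$, change of measure to the minimizing distributions gives
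$$\sum_h\mathbb E[N_h]\,D_h(z_h)\ge b-1\qquad\text{whenever }f(z)\ne a.\tag{8}$$
By (3), $\mathbb E\tau\ge T^\star(b-1)$. □

### A.2 Estimating All Refutation Rates

**Auxiliary Lemma 1 (Stability).** Inequality (6) holds for all distributions $p,p'$ and all $y$.

*Proof.* Let $r=\sup_x|\sqrt{p_x}-\sqrt{p'_x}|$ and $D=D(p,y)$. By symmetry, it suffices to show $\sqrt{D(p',y)}\ge\sqrt D-9r$. We may assume $\sqrt D>9r>0$.

Let $\lambda$ be the optimal bet for $p$, with stake $s$, and put $\theta=1-r/\sqrt D$. Concavity gives
$$\mathbb E_p\log e_{\theta\lambda}\ge\theta D=D-r\sqrt D.$$
We have $p'_x\ge p_x-2r\sqrt{p_x}$ and $p'_y\le p_y+2r\sqrt{p_y}+r^2$. Replacing $p$ by $p'$ thus lowers the expectation by at most
$$2r\Big[\sum_{x\ne y}\sqrt{p_x}\log(1+\theta\lambda_x)+\sqrt{p_y}\,|\log(1-\theta s)|\Big]+r^2\log\frac1{1-\theta}.$$

The sum is at most $\sqrt{2\beta}\,s$. The next term is at most $\sqrt\beta\,s$, because $p_y=\beta(1-s)$ and $\sqrt v\log(1/v)\le1-v$ on $(0,1]$. By (7), $\sqrt\beta\,s\le\sqrt{2D}$, so the bracket contributes at most $7r\sqrt D$. The last term is $r^2\log(\sqrt D/r)\le r\sqrt D$. Hence
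$$D(p',y)\ge\mathbb E_{p'}\log e_{\theta\lambda}\ge D-9r\sqrt D\ge(\sqrt D-9r)^2.\qquad□$$

**Bins.** For a distribution $p$ and an integer $n\ge1$, partition $\mathcal Y$ as follows. Each answer of mass at least $1/n$ is its own bin. Enumerate the other answers and merge them in order, closing a bin when its mass reaches $1/n$. Whatever remains forms one last bin. There are at most $n+1$ of these *$n$-bins*, and every merged bin has mass at most $2/n$. They are used only in the analysis.

**Auxiliary Lemma 2 (Good event).** For every integer $M\ge H$, with probability at least $1-M^{-2}$,
$$\big|\sqrt{\widehat D_h(y)}-\sqrt{D_h(y)}\big|\le45\sqrt{\frac{\log M}{N_h}}\tag{9}$$
simultaneously for all $h$, all $y$, and all sample sizes $1\le N_h\le M$.

*Proof.* Fix $h$ and $n$. Chernoff's bound and $\mathrm{kl}(v,v')\ge(\sqrt v-\sqrt{v'})^2$ show that each $n$-bin $B$ satisfies
$$\big|\widehat P_h(B)^{1/2}-P_h(B)^{1/2}\big|\le\sqrt{u/n}$$
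except with probability $2e^{-u}$. Suppose this holds for every bin. For an answer in a merged bin, the true and empirical square-root masses both lie in $[0,(\sqrt u+\sqrt2)/\sqrt n]$. So the supremum in (6) is at most $(\sqrt u+\sqrt2)/\sqrt n$.

Take $u=7\log M$. The total failure probability is at most $2HM(M+1)M^{-7}\le M^{-2}$. Since $\sqrt u+\sqrt2\le5\sqrt{\log M}$, Lemma 1 gives (9). □

### A.3 Proof of Proposition 2

If $|\mathcal Y|<H$, the heterogeneous program has $|\mathcal Y|$ covering constraints. A basic optimal solution has at most that many positive coordinates. Otherwise the support bound is trivial.

For sharpness, let group $h\le r$ be uniform on $\{1,\dots,r\}\setminus\{h\}$, and let any other groups be uniform on $\{1,\dots,r\}$. There is no common mode, so $\Gamma^\star>0$. An allocation on $r-1$ groups omits some $h\le r$. The answer $h$ is then a mode of every sampled group, so the allocation has rate zero.

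Now mix each group with a small point mass at one of its modes. The modes become unique and the instance stays heterogeneous. By Lemma 1, the rates of all allocations converge uniformly to their unperturbed values as the mixing weight tends to zero. □

### A.4 Proof of Theorem 1

**Auxiliary Lemma 3 (Sparse bets).** Let $D(p,y)>0$, and let $s$ be the stake of the optimal bet. For every $m\ge1$, there are $x_1,\dots,x_m\ne y$ such that the bet $\lambda'=(s/m)\sum_i\mathbf 1_{\{x_i\}}$ satisfies
$$\mathbb E_p\log e_{\lambda'}\ge(1-2/m)D(p,y).$$

*Proof.* Draw the $x_i$ independently from $\lambda/s$, where $\lambda$ is the optimal bet. Then $\lambda'_x$ has mean $\lambda_x$ and variance at most $s\lambda_x/m$. The second derivative of $\log(1+u)$ is at least $-1$ for $u\ge0$, and the payoff at $y$ is unchanged. The expected loss is therefore at most
$$\sum_{x\ne y}p_x\frac{s\lambda_x}{2m}\le\frac{\beta s^2}{m}\le\frac{2D(p,y)}m .$$
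Some realization does at least as well as the average. □

**Auxiliary Lemma 4 (A dominating supermartingale).** Let $X_1,X_2,\dots$ be i.i.d. with law $p$, and let $\widehat p_n$ be their empirical distribution. There is a nonnegative supermartingale $(S_n)$ with $S_0\le1$ and the following property. Whenever $n\ge1$, $y$ is a mode of $p$, and $v=nD(\widehat p_n,y)>0$,
$$\log S_n\ge v-4\sqrt{v\log(n+1)}-11\log(n+1).$$

*Proof.* For an empirical distribution on $n$ points, the optimal stake is determined by three integers in $\{0,\dots,n\}$: the count of $y$, the number of answers above $\beta$, and their total count. It thus has at most $(n+1)^3$ possible values.

Let $\Phi_{n,m}$ consist of the functions
$$\phi=1+\frac sm\sum_{i=1}^m\mathbf 1_{B_i}-s\mathbf 1_{B_0}.$$
Here $s$ is one of those values and $B_1,\dots,B_m$ are $n$-bins of $p$. If $\max_xp_x\ge1/n$, the set $B_0$ is a singleton containing a mode of $p$. Otherwise $B_0$ is empty.

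There are at most $n$ choices of $B_0$, so $|\Phi_{n,m}|\le(n+1)^{m+4}$. Each $\phi$ is nonnegative. Every bin has mass at most $p(B_0)+2/n$, so $\mathbb E_p\phi\le1+2/n$. Hence
$$S_k=\sum_{n,m\ge1}\ \sum_{\phi\in\Phi_{n,m}}(n+1)^{-2m-6}\prod_{i=1}^{\min\{k,n\}}\frac{\phi(X_i)}{1+2/n}$$
is a nonnegative supermartingale, with $S_0\le\sum_{n,m\ge1}(n+1)^{-m-2}\le1$.

Apply Lemma 3 to $(\widehat p_n,y)$, and let $B_i$ be the bin containing $x_i$. Take $B_0=\{y\}$ if $p_y\ge1/n$. The resulting $\phi\in\Phi_{n,m}$ dominates $e_{\lambda'}$ pointwise. With $\ell=\log(n+1)$, this gives
$$\log S_n\ge v(1-2/m)-(2m+6)\ell-2.$$
Choose $m=\lceil\sqrt{v/\ell}\,\rceil$ and use $2\le3\ell$. □

**Combining the groups.** Let $S_h$ be the process of Lemma 4 for group $h$, evaluated at its current sample count. Fix a mode $y$ of $P_h$, and write $v=N_h\widehat D_h(y)$ and $\ell'=\log(H(N_h+1))$. If $Z_h(y)>0$, then $\sqrt v>6\sqrt{\ell'}$, and
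$$\log(S_h/H)\ge v-4\sqrt{v\ell'}-11\ell'\ge\big(\sqrt v-6\sqrt{\ell'}\big)^2=Z_h(y).$$
So in all cases $1-1/H+S_h/H\ge(1-1/H)e^{Z_h(y)}$.

Each query updates one predictably chosen factor of $\prod_h(1-1/H+S_h/H)$. This product is therefore a nonnegative supermartingale starting at or below one. Since $(1-1/H)^H\ge1/4$, it dominates $\frac14\exp\sum_hZ_h(z_h)$ for all mode vectors $z$ simultaneously.

By Ville's inequality, with probability at least $1-\delta$ no mode vector ever has total evidence $b+\log4$ or more. On that event, declaring $a$ by (4) implies that every mode vector has label $a$. □

### A.5 Proof of Theorem 2

**Conventions.** After every step, $N_h\ge W_h$. Each tracking step increases $\sum_hW_h$ by one, so only finitely many consecutive steps can pass without a query.

Fix an integer $M\ge H$, put $L=\log M$, and let $a$ be the true label. Suppose that (9) holds and $\tau>M$. We will show that
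$$M\le T^\star\big(\sqrt b+C\sqrt{\omega L}\big)^2.\tag{10}$$

Call a step *regular* if it starts after at least $\sqrt M$ queries and ends after at most $M$. A step makes at most $H$ queries, so the regular steps make at least $M-\sqrt M-2H$ queries in total. At the start of a regular step, $L\le2\log t$, and (9) gives
$$\big|\sqrt{\widehat D_h(y)}-\sqrt{D_h(y)}\big|\le\rho_h\le64\sqrt{L/N_h}.\tag{11}$$
At every time up to $M$, (9) and the definition of $Z_h$ also give
$$\sqrt{N_hD_h(y)}\le\sqrt{Z_h(y)}+C\sqrt L.\tag{12}$$

#### A.5.1 Properties of regular steps

By (11), $\gamma\ge\Gamma^\star$. Also by (11), a settled group has $D_h(y)>0$ for every $y\ne\widehat y_h$. Its empirical mode is therefore its unique true mode.

Consider a regular tracking step, with maximizer $(a',w)$ in (5). Here $\max_h\rho_h\le\sqrt\gamma/4$. For every $z$ with $f(z)\ne a'$, Minkowski's inequality and (11) give
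$$\sqrt\gamma\le\Big(\sum_hw_hD_h(z_h)\Big)^{1/2}+\frac{\sqrt\gamma}2.$$
If $a'\ne a$, a true mode vector makes the sum zero, which is impossible. So $a'=a$, and taking the infimum over $z$ gives $\sqrt\gamma\le2\sqrt{\Gamma^\star}$. Every regular tracking step thus satisfies
$$a'=a,\qquad\max_h\rho_h\le\sqrt{\Gamma^\star}/2.\tag{13}$$

#### A.5.2 Rigid labels

At a regular step, a group with $2\rho_h<\sqrt{g_h}$ is settled. Indeed, (11) then gives $\widehat D_h(y)>\rho_h^2$ for every non-mode $y$.

Since $g_h>\Gamma^\star$, (13) would force all groups to be settled on their true modes. The blocker step would then take priority. So there are no regular tracking steps. For the same reason, every regular exploration step has an unsettled group. It queries such a group, which has $N_h\le CL/g_h$. These steps make at most $CLT^\star$ queries in total.

At a regular blocker step, (4) has not yet held. The selected group therefore has a non-mode $y$ with $Z_h(y)<b+\log4$. By (12),
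$$N_hg_h\le(\sqrt b+C\sqrt L)^2.$$
There are at most $T^\star(\sqrt b+C\sqrt L)^2$ such steps. Consequently,
$$M-\sqrt M\le2H+CLT^\star+T^\star(\sqrt b+C\sqrt L)^2.$$
Here $H\le T^\star$, because $g_h\le\log2$. This proves (10) with $\omega=1$.

#### A.5.3 Other labels

No regular blocker step occurs, because settled groups report their true modes. A regular exploration step queries a group with $N_h\le CL/\gamma\le CLT^\star$. There are at most $CHLT^\star$ such steps.

Let $n$ be the number of regular tracking steps. The number of queries they make to group $h$ is at most one plus their total increment of $W_h$. They make at most $n+H$ queries in all, so
$$M\le n+\sqrt M+CHLT^\star.\tag{14}$$

Let $\overline N_h$ be the count after $M$ queries. Below, $\sum_i$ ranges over the regular tracking steps, and $w_{i,h},\rho_{i,h}$ are the values used at step $i$. At the start of a tracking step, $N_h\ge\max\{1,W_h\}$, which is at least half the updated value of $W_h$. Comparison with $\int u^{-1/2}du$ gives
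$$\sum_iw_{i,h}\le\overline N_h,\qquad\sum_iw_{i,h}\rho_{i,h}\le C\sqrt{L\overline N_h}.\tag{15}$$

Since $\tau>M$, some $z$ with $f(z)\ne a$ has $\sum_hZ_h(z_h)<b+\log4$ after $M$ queries. Put $I=\sum_h\overline N_hD_h(z_h)$. By (12) and Minkowski's inequality,
$$\sqrt I\le\sqrt b+C\sqrt{HL}.\tag{16}$$

By (11) and (13), each regular tracking step satisfies
$$\begin{aligned}\Gamma^\star&\le\sum_hw_{i,h}\big(\sqrt{D_h(z_h)}+2\rho_{i,h}\big)^2\\&\le\sum_hw_{i,h}\Big[D_h(z_h)+\rho_{i,h}\big(4\sqrt{D_h(z_h)}+2\sqrt{\Gamma^\star}\big)\Big].\end{aligned}$$
Sum over $i$, and apply (15) and Cauchy–Schwarz. With $X=M\Gamma^\star$, we obtain
$$n\Gamma^\star\le I+C\sqrt{HL}\,(\sqrt I+\sqrt X).$$
Now use (14) and $\sqrt M\,\Gamma^\star\le\sqrt X$:
$$X-I\le C\sqrt{HL}\,(\sqrt I+\sqrt X)+CHL.$$
If $X\ge HL$, dividing by $\sqrt X+\sqrt I$ gives $\sqrt X\le\sqrt I+C\sqrt{HL}$. If $X<HL$, this conclusion is immediate. With (16), it proves (10) for $\omega=H$.

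#### A.5.4 Solving for the budget

Let $C_1$ be the constant in (10), and put $L_0=\log(HbT^\star)\ge1$. For $C\ge1$, the quantity $M_0$ in the theorem satisfies $M_0\ge\max\{H,3\}$ and
$$\log M_0\le2L_0+2\log(1+C).$$
Choose the universal constant $C$ so large that $C_1\sqrt{\log M_0}<C\sqrt{L_0}$. The function $M\mapsto(\sqrt b+C_1\sqrt{\omega\log M})/\sqrt M$ decreases for $M\ge3$, so (10) fails for every $M\ge M_0$. Lemma 2 then gives $\Pr(\tau>M)\le M^{-2}$.

Summing this tail yields $\mathbb E(\tau-M_0)_+\le2$, which proves the expectation bound. If $\omega L_0=o(b)$, then $b\to\infty$ and $\mathbb E(\tau-T^\star b)_+=o(T^\star b)$. Proposition 1 gives $\mathbb E(\tau-T^\star b)\ge-T^\star$. Together these imply convergence in $L^1$. □

### A.6 Proof of Theorem 3

We use a distinguished answer $0$ and $J=2mR$ *ordinary* answers, arranged in $m$ blocks of $R$ pairs. Suppose $p$ gives every ordinary answer the same mass $u\le1/J$. For $\theta\in[R]^m$ and $\varepsilon\in(0,1]$, form $p^\theta$ by multiplying the two masses in pair $\theta_i$ of each block $i$ by $1+\varepsilon$ and $1-\varepsilon$.

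**Auxiliary Lemma 5 (Hidden perturbations).** If $m\le R^{1/4}$ and $n\le J\log R/(4\varepsilon^2)$, then $p^{\otimes n}$ and the uniform mixture of the $(p^\theta)^{\otimes n}$ are within $R^{-1/8}$ in total variation.

*Proof.* The number $O$ of blocks in which two independent copies of $\theta$ agree is $\mathrm{Binomial}(m,1/R)$. The chi-square divergence of the mixture satisfies
$$1+\chi^2=\mathbb E(1+2u\varepsilon^2O)^n\le\mathbb ER^{O/2}\le\exp(m/\sqrt R)\le1+2R^{-1/4}.$$
Total variation is at most $\frac12\sqrt{\chi^2}$. □

When only group $h$ is perturbed, the lemma applies to every event determined by its first $n$ answers, the other streams, and the policy's randomness.

#### A.6.1 Reduction to two bounds

Let $\omega=1$ in the robust case and $\omega=H$ in the heterogeneous case. Set
$$\varepsilon_0=\min\Big\{\frac12,\sqrt{\frac{\omega\log K}{100b}}\Big\}.$$
We will take $m=1$ or $m=\lceil2/\varepsilon_0\rceil$, with $R=\lfloor(K-1)/(2m)\rfloor$. In both cases $m\le C\sqrt b$. For large $C_0$ we therefore have
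$$K/2\le J<K,\qquad R\ge\sqrt K,\qquad m\le R^{1/4},\qquad R^{-1/8}\le0.1.$$
With $\varepsilon=\varepsilon_0$, Lemma 5 covers every $n\le12Jb/\omega$.

In each regime we exhibit instances, with $T^\star$ of the stated order, that satisfy respectively
$$\text{(A)}\ \ \mathbb E\tau\ge c_1T^\star\omega\log K,\qquad\text{(B)}\ \ \mathbb E\tau\ge T^\star b(1+c_2\varepsilon_0)\ \text{ if }b\ge b_0.$$
The constants $c_1,c_2,b_0$ do not depend on $C_0$ once it is large.

These bounds suffice. If $c_1\omega\log K\ge4b$, then (A) gives
$$\sqrt{\mathbb E\tau/T^\star}\ge\sqrt b+\tfrac12\sqrt{c_1\omega\log K}.$$
Otherwise $b\ge b_0$ for large $C_0$, and $\varepsilon_0\ge c\sqrt{\omega\log K/b}$. Then (B) gives a bound of the same form. In both cases, $\log(HbT^\star)\le C\log K$.

We may assume that $\mathbb E\tau$ is finite on the instance being bounded. We use the function
$$\psi(v)=2\log\frac4{2+v}+v\log\frac{2v}{2+v}.$$
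It has $\psi(1)=\log(32/27)$, and $\psi'(v)=\log\frac{2v}{2+v}\le\log\frac67$ on $[1,3/2]$. Hence $\psi(1+\varepsilon)\le(1-\varepsilon/2)\psi(1)$ for $0\le\varepsilon\le1/2$.

#### A.6.2 Robust case

Take $m=1$. Let every group have the distribution $p$ with mass $2/(J+2)$ on $0$ and $1/(J+2)$ on each ordinary answer. Then $g_h=g:=\psi(1)/(J+2)$ and $T^\star=H/g$. Fix a group $h$, and let $E_n$ be the event of declaring $0$ with $N_h\le n$.

**Bound (A).** Take $\varepsilon=1$ and $n=\lfloor J\log R/4\rfloor$. In $p^\theta$, an ordinary answer ties with $0$. So $E_n$ has probability at most $\delta$ when group $h$ is perturbed. By Lemma 5, it has probability at most $0.2$ on the original instance. Adding the error probability gives $\Pr(N_h\le n)\le0.3$. Thus $\mathbb EN_h\ge0.7n$, and summing over $h$ proves (A).

**Bound (B).** Take $\varepsilon=\varepsilon_0$ and $n=\lfloor(1+\varepsilon/4)b/g\rfloor\le8Jb$. Obtain $q^\theta$ from $p^\theta$ by averaging the masses of $0$ and the raised answer. With $q^\theta$ in group $h$, the event $E_n$ has probability at most $\delta$.

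Under $p^\theta$, the log-likelihood ratio against $q^\theta$ of the first $n$ answers has mean
$$\frac{n\psi(1+\varepsilon)}{J+2}\le(1-\varepsilon/4)b.$$
Its increments are bounded by one and are nonzero with probability at most $4/J$. Its variance is therefore at most $32b$. By Bernstein's inequality, it exceeds $(1-\varepsilon/8)b$ with probability at most $e^{-c\varepsilon^2b}$.

Changing measure below this threshold shows that $E_n$ has probability at most $e^{-\varepsilon b/8}+e^{-c\varepsilon^2b}$ with $p^\theta$ in group $h$. By Lemma 5, the original instance satisfies
$$\Pr(N_h\le n)\le\delta+R^{-1/8}+e^{-\varepsilon b/8}+e^{-c\varepsilon^2b}\le\varepsilon/16.$$
If $\varepsilon=1/2$, the last inequality holds for large $b_0$ and $C_0$. If $\varepsilon<1/2$, then $\varepsilon^2b=(\log K)/100$. All four terms are then at most $K^{-c}$, while $\varepsilon\ge1/(10\sqrt b)$, so a large $C_0$ suffices.

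It follows that $\mathbb EN_h\ge(n+1)(1-\varepsilon/16)\ge(1+\varepsilon/8)b/g$. Summing over $h$ proves (B).

#### A.6.3 Heterogeneous case

Group $1$ always answers $0$, so it refutes every other answer at rate $\log2$. If $D=\max_hD_h(0)>0$, the instance is heterogeneous, and (3) gives
$$1/D\le T^\star\le1/D+2.\tag{17}$$
Write $N_h(t)$ for the count after $\min\{t,\tau\}$ queries.

**Bound (A).** Take $m=1$ and $\varepsilon=1$. In a reference instance, let groups $2,\dots,H$ be uniform on $0$ and the ordinary answers. The answer $0$ is a common mode, so the policy declares $\pm$ with probability at most $\delta$.

Put $n=\lfloor J\log R/4\rfloor$ and $t=\lfloor(H-1)n/10\rfloor$. Some $h\ge2$ has reference expectation $\mathbb EN_h(t)\le n/10$. Consider the event that $N_h(t)>n$ or that $\pm$ is declared within $t$ queries. It has reference probability at most $0.2$, and it depends on group $h$ only through its first $n$ answers.

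By Lemma 5, for some $\theta$ this event has probability at most $0.3$ after group $h$ is perturbed. The perturbed instance is heterogeneous, with $D=\psi(1)/(J+1)$. On it, $\Pr(\tau\le t)\le0.3+\delta\le0.4$. Thus $\mathbb E\tau\ge0.6t$, and (17) gives (A).

**Bound (B).** Take $\varepsilon=\varepsilon_0$ and $m=\lceil2/\varepsilon\rceil$. In the reference instance, let groups $2,\dots,H$ be uniform on the ordinary answers only. This instance is heterogeneous. Put $t=\lfloor Jb/2\rfloor$.

Compare it with the instance in which those groups are uniform on $0$ and the ordinary answers. Each query has likelihood ratio at most $1+1/J$. The reference probability of declaring $\pm$ within $t$ queries is therefore at most $\delta e^{t/J}\le e^{-b/2}$. For $b\ge10$, the reference instance has $\Pr(\tau\le t)\le e^{-b/2}+\delta\le0.02$.

Choose $h\ge2$ with reference expectation $\mathbb EN_h(t)\le t/(H-1)$, and put
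$$n=\Big\lfloor\frac{3t}{2(H-1)}\Big\rfloor\le\min\Big\{\frac{3t}4,\frac{2Jb}H\Big\}.$$
By Markov's inequality, the event $\{\tau>t,\ N_h(t)\le n\}$ has reference probability at least $0.3$. By Lemma 5, for some $\theta$ it has probability at least $0.2$ after group $h$ is perturbed. On that instance,
$$\mathbb E(\tau-N_h)\ge t/20.\tag{18}$$

For the perturbed group and $y=0$, the level in (2) is $\beta=m(1+\varepsilon)/((m+1)J)\ge1/J$. Hence
$$D_h(0)=\frac{m(1+\varepsilon)}J\log\Big(1+\frac1m\Big)\in\Big[\frac{1+\varepsilon/2}J,\ \frac{3}{2J}\Big].$$
Every other group refutes $0$ at rate at most $1/J\le(1-\varepsilon/3)D_h(0)$, so $D=D_h(0)$. Applying (8) to $z=(0,\dots,0)$ gives
$$\mathbb E\tau\ge\frac{b-1}D+\frac\varepsilon3\,\mathbb E(\tau-N_h).$$
Combining this with (17) and (18),
$$\mathbb E\tau-T^\star b\ge\frac{\varepsilon t}{60}-J-2b.$$
Both $\varepsilon b$ and $\varepsilon J$ exceed any prescribed universal constant once $b_0$ and $C_0$ are large. The right side is then at least $c\varepsilon Jb$. Since $T^\star=\Theta(J)$, this proves (B) and completes the proof of Theorem 3. □
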